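# Pointwise Inference in High-Dimensional Additive Expected Shortfall Regression: The Minimax Rate and the Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on one component of a sparse additive expected shortfall (ES) regression at a given point. The conditional quantile and the covariate distribution are unknown. We assume no minimum signal strength and no sparse or parametric model for the dependence among the covariates. For $s\le n^{2\nu/(4\nu+1)}$ active components with $\nu\ge2$ derivatives, we show that the minimax rate is, up to logarithmic factors,
$$n^{-\nu/(2\nu+1)}(1+s/s_*)^{2\nu/(2\nu+1)},\qquad s_*=n^{1/2-1/(4\nu+1)}.$$
For twice differentiable components the threshold is $s_*=n^{7/18}$. Below it by a logarithmic factor, our estimator is asymptotically equivalent to an oracle that knows the quantile and all other components, and it gives normal confidence intervals. Above it, no estimator attains the oracle rate. The estimator needs one convex program and polynomially many elementary operations. It selects groups of coefficients at the level where they can be detected, which is below the level where they can be estimated. The results also cover ordinary additive mean regression, where they appear to be new as well.

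**Keywords:** expected shortfall; additive models; debiasing; oracle property; minimax lower bound; sparsity.

## 1 Introduction

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X)$, where $\boldsymbol X=(X_1,\dots,X_p)^T\in[0,1]^p$ and $p\ge n$. Fix $\tau\in(0,1)$. Write $\mathcal Q(\boldsymbol X)$ for the conditional $\tau$-th quantile of $Y$ and $\mathcal S(\boldsymbol X)=\tau^{-1}\mathrm E[YI\{Y\le \mathcal Q(\boldsymbol X)\}\mid \boldsymbol X]$ for the conditional ES. Following Honda and Peng [12], we consider
$$\mathcal Q(\boldsymbol x)=\mu_1+\sum_{j\in S}g_j(x_j),\qquad \mathcal S(\boldsymbol x)=\mu_2+\sum_{j\in S}h_j(x_j),\qquad |S|\le s, \tag{1}$$
where $S$ is unknown, $\mathrm Eh_j(X_j)=0$, and $g_j=h_j=0$ for $j\notin S$. Our target is the effect of one covariate on the tail,
$$\theta=h_1(x_0),\qquad x_0\in(0,1)\text{ fixed}.$$

The orthogonal two-step method for ES regression is due to [3]. A debiased version for high-dimensional linear models was given in [20]. In [12] the method was extended to (1) by the group Lasso and the group SCAD, and debiasing was left open. The oracle property proved there concerns a local solution. It requires every active component to be large and, for $\nu=2$, it requires $s=o(n^{2/15})$. It therefore does not give uniformly valid confidence intervals.

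For sparse additive mean regression, inference on a component was developed in [2], [9], [11] and [17]. These papers give sufficient conditions that involve sparse projections of one covariate on the others, or a known or parametric conditional distribution. For example, with $\nu=2$, conditions (3.7)–(3.9) in a preprint version of [9] ask for $s\ll n^{1/5}$. Balancing methods such as [1] and [10] treat root-$n$ functionals without such models. They need the outcome regression to converge faster than $n^{-1/4}$, which here means $s\ll n^{3/10}$. Sharp thresholds are known for coefficients in sparse and approximately sparse linear models; see [7] and [5]. We are not aware of a corresponding result for the value of an additive component.

We determine the threshold, and also the rate on a range beyond it. Put
$$s_*=n^{\frac12-\frac1{4\nu+1}},\qquad M_n=\Big(\frac{\sqrt n}{1+s/s_*}\Big)^{\frac2{2\nu+1}},\qquad R_n=M_n^{-\nu}. \tag{2}$$
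For $s\le n^{2\nu/(4\nu+1)}$, the minimax rate for $\theta$ lies between $R_n$ and $R_n\log^6p$. If $s\log^6p=o(s_*)$, ignorance of the quantile, the support and the other components costs nothing to first order. For $\nu=2$, up to logarithms, we obtain the following.

| Sparsity | Minimax rate for $h_1(x_0)$ | Oracle inference |
|---|---|---|
| $s\ll n^{7/18}$ | $n^{-2/5}$ | possible |
| $n^{7/18}\ll s\le n^{4/9}$ | $(sn^{-8/9})^{4/5}$ | impossible |

The method rests on three observations.

1. If the two nuisance fits in a debiased estimator are independent, its bias is determined by their means. We therefore need fits with small bias, and we can accept large variance.
2. A group of $m$ coefficients observed with noise level $\sigma$ can be detected at size $\sigma m^{1/4}$, although it can be estimated only at size $\sigma m^{1/2}$. We run a thresholded gradient recursion at the smaller level. Each selection is made on independent replicas of the recursion, so that the final run is unbiased for a population recursion.
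3. A local kernel has a large $L_2$ norm but a bounded $L_1$ norm. Its covariance with the other covariates thus has bounded length, and the selected groups contain $o(n)$ coefficients even when this covariance is dense.

The first observation underlies double cross-fitting [18]. The gap between detection and estimation is familiar from quadratic functionals and testing; see [8] and [15]. We also borrow from iterative hard thresholding [4], and from the use of independent sample covariances to estimate matrix polynomials in [19] and [14]. The lower bound confounds the target with a sparse nuisance, as in [7].

Section 2 describes the estimator and Section 3 states the assumptions and results. The theorems are proved in Section 4, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

We write $L=\log p$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|f\|_P^2=\mathrm Ef^2(\boldsymbol X)$. A generic additive function is written $f=\mu+\sum_jf_j(x_j)$ with $\int_0^1f_j=0$, and $f_{-j}=f-f_j$. Population moments of fitted functions refer to a new observation. Generic constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\tau,\nu$ and the constants in the assumptions.

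## 2 Estimation of an expected shortfall component

The bound $s$ and the constants $c_0<C_0$ of Section 3 are taken as known. Set
$$k=\lceil n^{1/(4\nu+1)}\rceil,\quad m=k^2,\quad m_0=\lceil n^{1/(2\nu+1)}\rceil,\quad n_1=2\lfloor n/L^4\rfloor,$$
$$\alpha=1/C_0,\quad \eta=1-c_0/C_0,\quad \eta_1=(1+\eta)/2,\quad T=\lceil \log n/(1-\eta_1)\rceil .$$
The bandwidth is $1/M$, where $M_n\le M\le m$.

A *batch* is a set of $n_1$ observations not used before. We use $O(L^3)$ batches. The remaining $n'=n-o(n)$ observations form the *main sample*, whose empirical mean is $\mathbb P_n$. On a batch or on the main sample, $\widehat{\mathrm C}(A,B)$ is the average of $(A-A')(B-B')/2$ over disjoint pairs of observations. It is unbiased for $\mathrm{Cov}(A,B)$.

Let $\mathcal V_r$ be the space of piecewise polynomials of degree less than $\nu$ on $r$ equal subintervals of $[0,1]$ that have integral zero.

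**The quantile.** On one batch, compute the group Lasso estimator (cf. [13])
$$\widetilde{\mathcal Q}\in\operatorname*{argmin}_{q}\ \frac1{n_1}\sum_i\rho_\tau(Y_i-q(\boldsymbol X_i))+\lambda_Q\sum_{j=1}^p\|q_j\|_{L_2},\qquad \lambda_Q=L^{3/4}\sqrt{m_0/n_1}.$$
Here $\rho_\tau$ is the check function, and $q$ ranges over additive functions with $q_j\in\mathcal V_{m_0}$ and $\|q_j\|_\infty\le2\nu C_0$.

Next we remove large local errors. Split each of the $m_0$ intervals into $\lceil n^{1/4}L\rceil$ equal cells. On a new batch, let $\widehat c_j(x)$ be the empirical $\tau$-th quantile of $Y_i-\widetilde{\mathcal Q}(\boldsymbol X_i)$ among the observations whose $j$-th covariate is in the cell of $x$. Put
$$\widehat{\mathcal Q}=\widetilde{\mathcal Q}+\sum_{j=1}^p\widehat c_jI\{|\widehat c_j|>2r_Q\},\qquad r_Q=L\sqrt{sm_0/n_1}+n^{-1/4}.$$
The pseudo-response of [3] and its ideal version are
$$Z=\widehat{\mathcal Q}(\boldsymbol X)+\tau^{-1}\{(Y-\widehat{\mathcal Q}(\boldsymbol X))\wedge0\},\qquad Z^\circ=\mathcal Q(\boldsymbol X)+\tau^{-1}\{(Y-\mathcal Q(\boldsymbol X))\wedge0\}.$$
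The error $\epsilon=Z^\circ-\mathcal S(\boldsymbol X)$ satisfies $\mathrm E(\epsilon\mid\boldsymbol X)=0$.

**The kernel and the basis.** Let $J$ be the interval of length $1/M$ centered at $x_0$. Let $\Phi(x)\in\mathbb R^\nu$ be a Lebesgue-orthonormal basis of the polynomials of degree less than $\nu$ on $J$, extended by zero. With $\widetilde H$ the average of $\Phi(X_1)\Phi(X_1)^T$ over a new batch, define
$$K=\Phi(x_0)^T\widetilde H^{-1}\Phi(X_1).$$

Let $\bar m=2^{\bar l}m$ be the smallest number of this form that is at least $Mk$. For each $j$, the group $G=(j,0)$ is an orthonormal basis of $\mathcal V_m$, evaluated at $X_j$. For $1\le l\le\bar l$, the group $(j,l)$ is an orthonormal basis of $\mathcal V_{2^lm}\ominus\mathcal V_{2^{l-1}m}$, evaluated at $X_j$. The group sizes satisfy $|G|\asymp2^lm$ and $|G|\ge k^2$. We stack all groups in $\boldsymbol W$, and those with $l=0$ in $\boldsymbol W^\circ$. A coefficient vector for $\boldsymbol W^\circ$ is padded with zeros when needed.

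**Two recursions.** Each recursion has its own projections $P_0,P_1,\dots$, which keep some groups and set the others to zero. Every occurrence of $\widehat{\mathrm C}$ uses a new batch.

(A) Start from $\widehat y_0=0$, and put
$$\widehat y_{t+1}=P_t\widehat y_t+\alpha\widehat{\mathrm C}(\boldsymbol W^\circ,\,Z-\boldsymbol W^{\circ T}P_t\widehat y_t),\qquad \sigma_t=\sqrt{L/n_1}\vee\eta_1^t.$$

(B) Start from $\widehat y_0=\widehat{\mathrm C}(\boldsymbol W,K)$ with all groups $(1,l)$ set to zero, and put
$$\widehat y_{t+1}=P_t\widehat y_t-\alpha\widehat{\mathrm C}(\boldsymbol W,\,\boldsymbol W^TP_t\widehat y_t),\qquad \sigma_t=\sqrt{ML/n_1}.$$

In both recursions, $P_t$ is chosen for $t=0,\dots,T$ as follows. Keeping $P_0,\dots,P_{t-1}$ fixed, run the recursion from the start on new batches to obtain $\lceil32L\rceil$ independent pairs $(\widehat y_t,\widehat y_t')$ of independent copies. Then $P_t$ keeps $G$ if the median of $\widehat y_{t,G}^T\widehat y'_{t,G}$ over these pairs exceeds $2\lambda_{t,G}^2$, where
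$$\lambda_{t,G}=|G|^{1/4}\sigma_t. \tag{3}$$
These copies are then discarded. When all projections have been chosen, run each recursion once more and set
$$\widehat\beta=P_T\widehat y_T\ \text{ from (A)},\qquad \widehat a=\alpha\sum_{t<T}P_t\widehat y_t\ \text{ from (B)}.$$

**The debiased estimator.** On the main sample, let $\widehat H=\mathbb P_n\Phi\Phi^T$. Define the local polynomial weights and the centered smoother by
$$w_i=\Phi(x_0)^T\widehat H^{-1}\Phi(X_{i1})/n',\qquad \mathcal L[V]=\sum_iw_iV_i-\mathbb P_nV.$$
Note that $\mathcal L$ annihilates constants. With $\widehat f=\widehat\beta^T\boldsymbol W^\circ$, our estimator and the oracle estimator are
$$\widehat\theta=\mathcal L[Z-\widehat f_{-1}]-\widehat{\mathrm C}(\widehat a^T\boldsymbol W,\,Z-\widehat f),\qquad \breve\theta=\mathcal L[h_1(X_1)+\epsilon]. \tag{4}$$
In (4), $\widehat{\mathrm C}$ is computed on the main sample. If a cell is empty or a Gram matrix is singular, we set $\widehat\theta=0$. The probability of this event tends to zero.

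## 3 Theoretical results

We use the following assumptions, where $\nu\ge2$ is a fixed integer.

**Assumption A1** Given $\boldsymbol X$, the variable $u=Y-\mathcal Q(\boldsymbol X)$ has a density that is at most $C_0$ everywhere and at least $c_0$ on $[-c_0,c_0]$. Also $\mathrm E(|\epsilon|^{2+\kappa}\mid\boldsymbol X)\le C_0$ for some fixed $\kappa>0$.

This replaces the Bernstein condition of [12] by a moment condition and needs no derivative of the density.

**Assumption A2** Model (1) holds. Each $g_j$ and $h_j$ is $\nu$ times continuously differentiable, with derivatives of orders $0,\dots,\nu$ bounded by $C_0$.

In [12] the sum of these norms over $j$ is bounded. We bound each component separately, and our lower bound refers to this larger class.

**Assumption A3**

(1) Each $X_j$ has a density between $c_0$ and $C_0$.

(2) Every additive $f$ satisfies $c_0\sum_j\int f_j^2\le\mathrm{Var}f(\boldsymbol X)\le C_0\sum_j\int f_j^2$.

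(3) All additive $f,\tilde f$ satisfy $\mathrm E(f^2\tilde f^2)\le C_0\{\|f\|_P^2\|\tilde f\|_P^2+\sum_j\int f_j^2\tilde f_j^2\}$.

Parts (2) and (3) are additive versions of the usual eigenvalue and fourth-moment conditions for debiasing. They are stronger than the restricted eigenvalue conditions of [12].

Expanding the products shows that A3 holds for independent coordinates satisfying (1). It also holds for independent blocks of bounded size whose densities are bounded above and below. Multiplying the joint density by any function bounded above and below changes only the constants. In particular, $X_1$ may depend on all the other covariates through an arbitrary conditional density that is bounded above and below.

Taking $\tilde f$ in (3) to be an indicator function of $x_j$ gives
$$\mathrm E(f^2\mid X_j)\le C_0\|f\|_P^2\quad\text{whenever }f_j=0. \tag{5}$$

**Assumption A4** $p\ge n$, $\log p=n^{o(1)}$, and $1\le s\le n^{2\nu/(4\nu+1)}$.

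Let $\mathcal P_n$ be the set of distributions satisfying A1–A3. Theorems 1 and 2 hold along every sequence of distributions in $\mathcal P_n$, and hence uniformly.

**Theorem 1.** *Suppose that Assumptions A1–A4 hold and $M_n\le M\le m$. Then*
$$\sqrt{n/M}\,(\widehat\theta-\breve\theta)=o_p(1)+O_p(L^6s/s_*).$$

For inference, let $\widehat\epsilon_i=Z_i-\widehat f(\boldsymbol X_i)-\mathbb P_n(Z-\widehat f)$ and $\widehat V=\sum_iw_i^2\widehat\epsilon_i^2$.

**Theorem 2.** *Suppose that Assumptions A1–A4 hold.*

*(1) If $M=M_n$, then $\widehat\theta-\theta=O_p(L^6R_n)$. If also $sL^6=O(s_*)$, then $\widehat\theta-\theta=O_p(n^{-\nu/(2\nu+1)})$.*

*(2) If $sL^6=o(s_*)$, $M/M_n\to\infty$ and $M\le m$, then $\widehat V\asymp M/n$ with probability tending to 1, and*
$$(\widehat\theta-\theta)/\widehat V^{1/2}\xrightarrow{d}N(0,1).$$

The undersmoothing factor $M/M_n$ may diverge arbitrarily slowly. The next theorem shows that the rate and the sparsity condition can be improved by at most logarithmic factors.

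**Theorem 3.** *Suppose that Assumption A4 holds, $c_0$ is sufficiently small and $C_0$ is sufficiently large. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mathrm P\in\mathcal P_n}\mathrm P(|\widetilde\theta-\theta|\ge cR_n)\ge\frac14,$$
*where the infimum is over all estimators.*

*Moreover, let $s\ge s_*$, and let $\mathrm P_0$ be the law under which $\boldsymbol X$ is uniform and $Y$ is an independent standard normal variable. Any interval with asymptotic coverage at least $1-a$ uniformly over $\mathcal P_n$ has length at least $cR_n$ with $\mathrm P_0$-probability at least $1-2a-o(1)$.*

Thus the oracle rate is unattainable when $s/s_*\to\infty$. The proof uses only covariate densities between $1/2$ and $3/2$ and a known, constant quantile function. Consequently, even above the threshold, knowing the quantile would improve the minimax rate by at most a logarithmic factor under A4.

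**Remark 1.** For mean regression, omit the quantile step and take $Z=Z^\circ=Y$. The proofs of Theorems 1 and 2 are unchanged, with the density condition in A1 replaced by $\mathrm{Var}(Y\mid\boldsymbol X)\ge c_0$. Theorem 3 also applies, because in its construction the conditional mean equals $\tau\mathcal S$ plus a constant.

**Remark 2.** Remark 1 of [12] asks about the mean between two quantiles $\mathcal Q_a<\mathcal Q_b$ under weaker tail conditions. Suppose that this mean and both quantiles are additive as in A2, and that the density condition holds at both levels. Use the response $(bZ_b-aZ_a)/(b-a)$. The quantile fits enter our proofs only through Lemma 1 and (8) below, so Theorems 1 and 2 carry over. The error is bounded by $(\mathcal Q_b-\mathcal Q_a)/(b-a)$. If this gap is bounded, no moment of $Y$ is needed.

## 4 Proofs

Since $n\asymp k^{4\nu+1}$, $s\lesssim k^{2\nu}$ and $s_*\asymp\sqrt n/k$, we have $M\gtrsim k^{4\nu/(2\nu+1)}$. It follows that
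$$k/M\lesssim k^{-3/5},\qquad m_0\lesssim k\sqrt M,\qquad sm/n\lesssim k^{-3},\qquad r_Q^2\lesssim L^6k^{-3}. \tag{6}$$
By A4, every power of $L$ is negligible compared with every positive power of $k$.

We use two elementary properties of $\mathcal V_r$. The squares of the elements of an orthonormal basis sum to at most $\nu^2r$ at every point. A function as in A2, minus its integral, is within $Cr^{-\nu}$ of its projection in the supremum norm.

On a sample of size $N$, and for any constant shifts $A_c,B_c$ of $A,B$, we have
$$\mathrm{Var}\,\widehat{\mathrm C}(A,B)\lesssim N^{-1}\{\mathrm E(A_c^2B_c^2)+\mathrm EA_c^2\,\mathrm EB_c^2\}. \tag{7}$$

Write $\delta=\mathcal Q-\widehat{\mathcal Q}$ and $e(\boldsymbol X)=\mathrm E(Z-Z^\circ\mid\boldsymbol X)$. The map $q\mapsto q+\tau^{-1}\{(Y-q)\wedge0\}$ is Lipschitz. Its conditional mean has derivative $1-\mathrm P(Y\le q\mid\boldsymbol X)/\tau$, which is Lipschitz and vanishes at $\mathcal Q(\boldsymbol X)$. Hence
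$$|Z-Z^\circ|\lesssim|\delta|,\qquad |e|\lesssim\delta^2. \tag{8}$$

**Lemma 1.** *With probability tending to 1, $\mathrm E(f^2\delta^2)\le Cr_Q^2\|f\|_P^2$ for every additive $f$. In particular, $\mathrm E(\delta^2\mid X_1)\lesssim r_Q^2$ and $\|e\|_P\lesssim r_Q^2$.*

The eigenvalues of $H=\mathrm E\Phi\Phi^T$ lie in $[c_0,C_0]$, and both $\widetilde H$ and $\widehat H$ equal $H+O_p(\sqrt{M/n_1})$. Thus $|K|\lesssim MI\{X_1\in J\}$ with probability tending to 1. By (5), the functional $\gamma(f)=\mathrm{Cov}(K,f_{-1})$ then satisfies
$$|\gamma(f)|\lesssim\mathrm E|K|\,\{\mathrm{Var}f_{-1}\}^{1/2}\lesssim\{\mathrm{Var}f\}^{1/2}. \tag{9}$$
We also write $\gamma$ for the vector with $\gamma^Tb=\gamma(b^T\boldsymbol W)$, so that $\|\gamma\|\lesssim1$.

Let $\Sigma=\mathrm{Cov}(\boldsymbol W)$. Let $\beta$ and $\beta^\circ$ be the coefficients of the Lebesgue projections of the $h_j$ on the bases $\boldsymbol W$ and $\boldsymbol W^\circ$. Let $\mathcal F$ be generated by all batches except those of the two final runs. Given $\mathcal F$, the vectors $\widehat\beta$ and $\widehat a$ are independent. Denote their conditional means by $\bar\beta$ and $\bar a$.

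**Lemma 2.** *With probability tending to 1, the following hold, with moments conditional on $\mathcal F$.*

*(1) For recursion (A),*
$$\sum_G\|\bar\beta_G-\beta_G^\circ\|\lesssim s\sqrt{kL^5/n},\qquad \mathrm E\|\widehat\beta-\beta^\circ\|^2\lesssim smL^5/n,\qquad \|\mathrm{Cov}\,\widehat\beta\|\lesssim kL^5/n.$$

*(2) For recursion (B), $\|\bar a\|\lesssim1$, $\mathrm E\|\widehat a\|^2=o(M)$, $\|\mathrm{Cov}\,\widehat a\|\lesssim kML^7/n$, and*
$$\|(\gamma-\Sigma\bar a)_G\|\lesssim L|G|^{1/4}\sqrt{ML^5/n}\quad\text{for every }G.$$

**Proof of Theorem 1.** We work on the events of Lemmas 1 and 2. Put $\Delta_n=\sqrt{M/n}$. Let $d$ and $d'$ be $\mathcal S-\widehat f$ and $(\mathcal S-\widehat f)_{-1}$, each shifted to have mean zero. By Lemma 2(1), A3(2) and (6),
$$\|d\|_P^2+\|d'\|_P^2+r_Q^2=O_p(L^6k^{-3}),\qquad \max_j\|d_j\|_\infty\lesssim m^{-\nu}+\sqrt m\|\widehat\beta-\beta^\circ\|=o_p(1). \tag{10}$$
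With $\xi=Z-Z^\circ+d'$, we have
$$\widehat\theta-\breve\theta=\mathcal L[\xi]-\widehat{\mathrm C}(\widehat a^T\boldsymbol W,Z-\widehat f).$$

We begin with $\mathcal L[\xi]$. Put $\varrho=r_Q+\|d'\|_P$. By (5), (8) and Lemma 1, $\mathrm E(\xi^2\mid X_1)\lesssim\varrho^2$. Therefore
$$\|\mathrm E\Phi\xi\|\lesssim\varrho/\sqrt M,\qquad \mathbb P_n\Phi\xi=\mathrm E\Phi\xi+O_p(\varrho/\sqrt n).$$
Since $\|\Phi(x_0)\|\lesssim\sqrt M$, replacing $\widehat H$ by $\widetilde H$ gives
$$\sum_iw_i\xi_i=\mathrm E(K\xi)+O_p(\varrho\sqrt{M/n_1}).$$
Here $\mathrm E(K\xi)=\gamma(d)+\mathrm E(Ke)$, and $|\mathrm E(Ke)|\lesssim r_Q^2$ by Lemma 1. Also $\mathbb P_n\xi=O(r_Q^2)+O_p(\varrho/\sqrt n)$. By (10),
$$\mathcal L[\xi]=\gamma(d)+O(r_Q^2)+o_p(\Delta_n). \tag{11}$$

Next, $Z-\widehat f$ equals $\epsilon+(Z-Z^\circ)+d$ up to a constant. Apply (7), using A1, Lemma 1 and A3(3) for these three terms. In view of (10),
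$$\widehat{\mathrm C}(\widehat a^T\boldsymbol W,Z-\widehat f)=\widehat a^T\mathrm{Cov}(\boldsymbol W,d+e)+O_p(\|\widehat a\|/\sqrt n).$$
The last term is $o_p(\Delta_n)$ by Lemma 2(2).

Given $\mathcal F$ and $\widehat\beta$, the variable $(\widehat a-\bar a)^T\mathrm{Cov}(\boldsymbol W,d+e)$ has mean zero. Its variance is at most $C(kML^7/n)\|d+e\|_P^2=o_p(\Delta_n^2)$. Moreover, $|\bar a^T\mathrm{Cov}(\boldsymbol W,e)|\lesssim r_Q^2$. Together with (11), this yields
$$\widehat\theta-\breve\theta=\Lambda(d)+O(r_Q^2)+o_p(\Delta_n),\qquad \Lambda(f)=\gamma(f)-\mathrm{Cov}(\bar a^T\boldsymbol W,f). \tag{12}$$
By (6),
$$r_Q^2\lesssim L^6sm_0/n+n^{-1/2}\lesssim\Delta_n\{L^6s/s_*+o(1)\}.$$

It remains to bound $\Lambda(d)$. We have $|\Lambda(f)|\lesssim\{\mathrm{Var}f\}^{1/2}$ by (9). Up to a constant,
$$d=(\bar\beta-\widehat\beta)^T\boldsymbol W+(\mathcal S-\beta^T\boldsymbol W)+(\beta-\bar\beta)^T\boldsymbol W.$$

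Applied to the first term, $\Lambda$ has conditional mean zero and variance $O(kL^5/n)=o(\Delta_n^2)$.

For the second term, $M\ge M_n$ gives $M^{-\nu}\le\Delta_n(1+s/s_*)$. Its contribution is thus at most
$$C\sqrt s\,(Mk)^{-\nu}\lesssim\Delta_n(1+s/s_*)(s/k^{2\nu})^{1/2}\lesssim\Delta_n(k^{-1/4}+s/s_*).$$
The last step uses $s_*\asymp k^{2\nu-1/2}$ when $s\le s_*$, and $s\lesssim k^{2\nu}$ otherwise.

For the third term, note that $\|\beta_{(j,l)}\|\lesssim(2^lm)^{-\nu}I\{j\in S\}$ for $l\ge1$, and that $m^{-\nu}\lesssim\sqrt{k/n}$. By Lemma 2,
$$\begin{aligned}|(\gamma-\Sigma\bar a)^T(\beta-\bar\beta)|&\lesssim L\sqrt{ML^5/n}\,\Big\{m^{1/4}s\sqrt{kL^5/n}+s\sum_{l\ge1}(2^lm)^{1/4-\nu}\Big\}\\&\lesssim L^6\sqrt M\,sk/n\ \asymp\ \Delta_nL^6s/s_*.\end{aligned}$$
Inserting these bounds in (12) proves the theorem. □

**Proof of Theorem 2.** With probability tending to 1, the interval $J$ contains $\asymp n/M$ of the $X_{i1}$, and $|w_i|\lesssim(M/n)I\{X_{i1}\in J\}$. The weights reproduce polynomials of degree less than $\nu$. In particular $\sum_iw_i=1$, so that $\sum_iw_i^2\asymp M/n$. Taylor's theorem and $\mathrm Eh_1(X_1)=0$ give
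$$\breve\theta-\theta=\sum_iw_i\epsilon_i+O_p(M^{-\nu}+n^{-1/2}).$$
Part (1) follows from Theorem 1 and the identity $\sqrt{M_n/n}\,(1+s/s_*)=R_n$.

Under the conditions of part (2), we get $\widehat\theta-\theta=\sum_iw_i\epsilon_i+o_p(\Delta_n)$. Given $\boldsymbol X$, the variable $u\wedge0$ equals zero with probability $1-\tau$, and it is below $-c_0/2$ with probability at least $c_0^2/2$. Hence $\mathrm{Var}(\epsilon\mid\boldsymbol X)\asymp1$, and
$$V=\sum_iw_i^2\mathrm{Var}(\epsilon_i\mid\boldsymbol X_i)\asymp M/n.$$
We have $\max_iw_i^2/V\to0$ and a bounded moment of order $2+\kappa$. Conditionally on the covariates, Lyapunov's theorem and the weak law therefore give
$$V^{-1/2}\sum_iw_i\epsilon_i\xrightarrow{d}N(0,1),\qquad V^{-1}\sum_iw_i^2\epsilon_i^2\xrightarrow{p}1.$$

Finally, $\widehat\epsilon_i-\epsilon_i$ equals $Z_i-Z_i^\circ+d(\boldsymbol X_i)$ plus a common $o_p(1)$ term. By (5), (10) and Lemma 1, $\mathrm E\{(Z-Z^\circ+d)^2\mid X_1\}=o_p(1)$ uniformly in $X_1$. Thus $\sum_iw_i^2(\widehat\epsilon_i-\epsilon_i)^2=o_p(M/n)$, and $\widehat V/V\to1$ in probability. □

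**Proof of Theorem 3.** Let $p_0$ be the standard normal density and $z_\tau$ its $\tau$-th quantile. Take a smooth $\zeta$ with compact support in $(-\infty,z_\tau)$ such that $\int\zeta p_0=0$ and $\int y\zeta(y)p_0(y)dy=\tau$. For small $|t|$, the density $p_0(1+t\zeta)$ satisfies A1 and has quantile $z_\tau$. Its ES equals that of $p_0$ plus $t$.

Take a smooth $\varphi$ supported in $(0,1)$ with $\varphi(1-x)=-\varphi(x)$ and $\int\varphi^2=1$, and choose $x_*$ with $\varphi(x_*)\ge1$. Put $M=M_n$ and $\chi(x)=\varphi(x_*+M(x-x_0))$. For large $n$, we have $\int_0^1\chi=0$ and $\int_0^1\chi^2=1/M$. Below, $c_1>0$ is a small constant.

First let $s<s_*$. Keep $\boldsymbol X$ uniform and take $t=c_1M^{-\nu}\chi(X_1)$. The $\chi^2$-divergence from $\mathrm P_0$ for one observation is $O(c_1^2M^{-2\nu-1})=O(c_1^2/n)$. The two values of $\theta$ differ by at least $c_1R_n$, and Le Cam's two-point bound proves the claim.

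Now let $s\ge s_*$ and put $s'=s-1$. Form $s'$ disjoint blocks in $\{2,\dots,p\}$, each of size $b=\lfloor(p-1)/s'\rfloor$. Draw a set $\mathcal A$ by choosing one index uniformly from each block, and draw independent uniform signs $\omega_{jl}$. Define
$$\xi_j=\sum_{l=1}^m\omega_{jl}\varphi(mX_j-l+1),\qquad U=\frac1{\sqrt{s'}}\sum_{j\in\mathcal A}\xi_j.$$
Under $\mathrm P_0$, the $\xi_j$ are independent, bounded and symmetric with variance one, and their law does not depend on $\omega$. Hence $\mathrm E_0(U\sin U)\to e^{-1/2}$. Put
$$A=c_1\sqrt{s'k/n},\qquad B=A\sqrt M,\qquad \vartheta=AB\,\mathrm E_0(U\sin U).$$
Let $\boldsymbol X$ have density $1+B\chi(X_1)\sin U$. Given $\boldsymbol X$, let $Y$ have density $p_0(1+t\zeta)$ with
$$t=AU-\vartheta\chi(X_1).$$

We check that this law belongs to $\mathcal P_n$.

- By (2), $\vartheta\asymp c_1^2M^{-\nu}$ and $B^2\asymp c_1^2M^{1/2-\nu}\to0$. The covariate density thus lies in $[1/2,3/2]$, which gives A3.
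- We have $|AU|\lesssim c_1s\sqrt{k/n}\lesssim c_1$, so $|t|$ is small. This gives A1.
- The quantities $Am^\nu/\sqrt{s'}$ and $\vartheta M^\nu$ are $O(c_1)$. This gives A2.

All one-dimensional marginals of $\boldsymbol X$ are uniform. Hence $\theta=-\vartheta\varphi(x_*)$ for every $(\mathcal A,\omega)$, and $|\theta|\gtrsim R_n$.

The likelihood ratio of one observation with respect to $\mathrm P_0$ is $\ell=1+F_U(X_1,Y)$, where
$$F_v=B\chi\sin v+\zeta\,(Av-\vartheta\chi)(1+B\chi\sin v).$$
Regard $v\mapsto F_v$ as a curve in the $L_2$ space of $(X_1,Y)$ under $\mathrm P_0$. By symmetry and the choice of $\vartheta$, the average of $F_U$ over $U$ is exactly zero. On $|v|\le\sqrt{s'}\|\varphi\|_\infty$, the first three derivatives of the curve have norm $O(A)$, because $B\|\chi\|_{L_2}=A$ and $A|v|\lesssim1$.

For a second draw $(\mathcal A',\omega')$, we have $\mathrm E_0(\ell\ell')=1+\mathrm E_0\langle F_U,F_{U'}\rangle$. For $j\in\mathcal A\cap\mathcal A'$,
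$$\mathrm E_0(\xi_j\xi_j')=r_j:=\frac1m\sum_l\omega_{jl}\omega'_{jl},\qquad \mathrm E_0(\xi_j^2\xi_j')=\mathrm E_0(\xi_j\xi_j'^2)=0.$$
Replace these $\xi_j'$ by independent copies, one at a time. At the end $U$ and $U'$ are independent, and the expected inner product is zero.

To evaluate one replacement, condition on the other summands and write $U=v+\xi_j/\sqrt{s'}$. Then
$$F_U-\mathrm E_{\xi_j}F_U=\dot F_v\frac{\xi_j}{\sqrt{s'}}+\ddot F_v\frac{\xi_j^2-1}{2s'}+O(As'^{-3/2}),$$
and likewise for $U'$. The change caused by the replacement is the expected inner product of these two centered expressions. It is therefore $O\{A^2(|r_j|/s'+1/s'^2)\}$. Since $nA^2/s'=c_1^2k$ and $k\lesssim s'$, we obtain
$$\{\mathrm E_0(\ell\ell')\}^n\le\exp\Big\{C\sum_{j\in\mathcal A\cap\mathcal A'}(k|r_j|+1)\Big\}.$$

The variables $kr_j=\sqrt m\,r_j$ are independent normalized sums of signs, so their exponential moments are bounded. The two draws agree in each block independently with probability $1/b$. The second moment of the mixture likelihood ratio is thus at most
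$$(1+C/b)^{s'}\le\exp(Cs^2/p)\to1.$$
Hence the total variation distance between the mixture and $\mathrm P_0^n$ tends to zero, and the bound for estimators follows from Le Cam's argument.

A uniformly valid interval contains $0$ under $\mathrm P_0^n$, and contains $-\vartheta\varphi(x_*)$ under the mixture, each with probability at least $1-a-o(1)$. It therefore contains both under $\mathrm P_0^n$ with probability at least $1-2a-o(1)$. □

## 5 Conclusion

We constructed a debiased estimator for a component of a high-dimensional additive ES model and proved a lower bound that matches it up to logarithmic factors. Oracle inference is possible up to sparsity $n^{1/2-1/(4\nu+1)}$, again up to such factors, and it is impossible beyond. The limit comes from the unknown dependence among the covariates and remains when the quantile is known.

We have not determined the exact logarithmic factors, or the rate for $s>n^{2\nu/(4\nu+1)}$. The estimator uses many sample splits and known bounds on the model constants. It establishes what is attainable, and we make no claim about its performance in moderate samples.

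## 6 Appendix

**Proof of Lemma 1.** We first treat $\widetilde{\mathcal Q}$ by the standard convexity argument for the Lasso; see Chapter 6 of [6].

For a feasible $q$, write $D=\|q-\mathcal Q\|_P$, and let $\mathcal E(q)$ be its excess check risk over $\mathcal Q$. By A1,
$$\mathrm E\frac{(q-\mathcal Q)^2}{1+|q-\mathcal Q|}\lesssim\mathcal E(q)\lesssim D^2.$$
The components of $q-\mathcal Q$ are bounded, so A3 gives $\mathrm E(q-\mathcal Q)^4\lesssim D^4+D^2$. Hence $\mathrm E|q-\mathcal Q|^3\lesssim D^3+D^2$. By the Cauchy–Schwarz inequality,
$$\mathcal E(q)\gtrsim\frac{D^4}{D^2+\mathrm E|q-\mathcal Q|^3}\gtrsim\frac{D^2}{1+D}. \tag{13}$$

Let $q^\circ$ have as components the projections of the $g_j$ on $\mathcal V_{m_0}$, with the intercept chosen so that $\mathrm E(q^\circ-\mathcal Q)=0$. It is feasible, and $\|q^\circ-\mathcal Q\|_P^2\lesssim sm_0^{-2\nu}\lesssim s\lambda_Q^2$.

Put $|f|_1=|\mathrm Ef|+\sum_j\|f_j\|_{L_2}$ and $R=C_2s\lambda_Q$. Consider the centered empirical process of $\rho_\tau(Y-q)-\rho_\tau(Y-q^\circ)$ over $|q-q^\circ|_1\le R$. We apply symmetrization and the contraction inequality (Theorem 4.12 of [16]). The expected supremum is at most $CR$ times the expected maximum norm of $p+1$ Rademacher averages of vectors of length $O(\sqrt{m_0})$. By the bounded differences inequality, this is $O(R\sqrt{m_0L/n_1})=o(R\lambda_Q)$. So the supremum is at most $R\lambda_Q/2$ with probability tending to 1.

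On this event, take a feasible $q$ with $|q-q^\circ|_1\le R$ whose objective value is no larger than that of $q^\circ$. By A3(2),
$$\sum_j\|q_j\|_{L_2}-\sum_j\|q_j^\circ\|_{L_2}\ge|q-q^\circ|_1-C\sqrt s\,\|q-q^\circ\|_P.$$
Therefore
$$\mathcal E(q)+\lambda_Q|q-q^\circ|_1\le Cs\lambda_Q^2+C\sqrt s\lambda_QD+R\lambda_Q/2.$$
Since $\sqrt s\lambda_Q\to0$, (13) lets us absorb the middle term and obtain
$$cD^2/(1+D)+\lambda_Q|q-q^\circ|_1\le C_3s\lambda_Q^2+R\lambda_Q/2,$$
where $C_3$ does not depend on $C_2$. With $C_2>2C_3$, this forces $|q-q^\circ|_1<R$. By convexity along the segment from $q^\circ$ to $\widetilde{\mathcal Q}$, the inequality applies to $\widetilde{\mathcal Q}$ itself. Thus $\tilde\delta=\mathcal Q-\widetilde{\mathcal Q}$ satisfies
$$\|\tilde\delta\|_P\lesssim\sqrt s\lambda_Q=o(r_Q).$$

We turn to the local correction. Write $Y-\widetilde{\mathcal Q}=u+\tilde\delta_j+\tilde\delta_{-j}$. By (5), $\mathrm E(|\tilde\delta_{-j}|\mid X_j)=o(r_Q)$. Within a cell, $\tilde\delta_j$ has derivative $O(m_0)$, so its oscillation is $O(n^{-1/4}/L)=o(r_Q)$.

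Fix a cell and a point $x$ in it, and consider the distribution function of $Y-\widetilde{\mathcal Q}$ given that $X_j$ is in the cell. By A1, it is at least $\tau+cr_Q$ at $\tilde\delta_j(x)+r_Q/2$, and at most $\tau-cr_Q$ at $\tilde\delta_j(x)-r_Q/2$.

By Chernoff's bound, with probability tending to 1 every cell of every coordinate contains at least $cn_1/(m_0n^{1/4}L)$ observations. This number times $r_Q^2$ is at least $n^{1/20-o(1)}$. Hoeffding's inequality and a union bound now give
$$\max_j\|\widehat c_j-\tilde\delta_j\|_\infty\le r_Q$$
with probability tending to 1.

On this event, the corrected errors $\delta_j^*=\tilde\delta_j-\widehat c_jI\{|\widehat c_j|>2r_Q\}$ satisfy, pointwise,
$$|\delta_j^*|\le|\tilde\delta_j|\wedge3r_Q,\qquad |\delta_j^*-\tilde\delta_j|\le2\tilde\delta_j^2/r_Q.$$
The first inequality and A3(2) give $\mathrm{Var}\,\delta\lesssim r_Q^2$ and $\max_j\|\delta_j\|_\infty\le6r_Q$. The second gives $|\mathrm E\delta|\lesssim r_Q$. Then A3(2)–(3) yield the main claim. The other two claims follow by taking $f$ to be an indicator function of $x_1$, and by taking $f=\delta$ and using (8). □

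**Proof of Lemma 2.** We condition on $\widehat{\mathcal Q}$ and $K$, on the events where Lemma 1 and the bound on $K$ hold. For fixed $P_0,\dots,P_{t-1}$, let $y_t$ and $\Gamma_t$ be the mean and the covariance matrix of $\widehat y_t$ in a new run. In recursion (A), $\Sigma$ denotes $\mathrm{Cov}(\boldsymbol W^\circ)$. In both recursions, $\|I-\alpha\Sigma\|\le\eta$.

Call $P_t$ *correct* if it drops every $G$ with $\|y_{t,G}\|\le\lambda_{t,G}$ and keeps every $G$ with $\|y_{t,G}\|\ge2\lambda_{t,G}$. Let $D_t$ be the rank of $P_t$. We first bound the means and covariances for as long as the projections are correct. We then show that they all are correct.

*The means in (A).* We have
$$y_{t+1}-\beta^\circ=(I-\alpha\Sigma)(P_ty_t-\beta^\circ)+\alpha\,\mathrm{Cov}(\boldsymbol W^\circ,\ \mathcal S-\beta^{\circ T}\boldsymbol W^\circ+e).$$
All groups have the same threshold $\lambda_t\asymp\sqrt k\sigma_t$. The last term has norm $O(\sqrt s\,m^{-\nu}+r_Q^2)$. This is $O(\sqrt s\lambda_t)$, because $m^{-\nu}\lesssim\sqrt{k/n}$ and $sm_0^2L^{12}\lesssim nk$.

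The vector $\beta^\circ$ has at most $s$ nonzero groups. If $P_t$ is correct, then
$$\|P_ty_t-\beta^\circ\|\le\|y_t-\beta^\circ\|+2\sqrt s\lambda_t,$$
and $P_t$ keeps at most $s+\|y_t-\beta^\circ\|^2/\lambda_t^2$ groups.

Since $\lambda_{t+1}\ge\eta_1\lambda_t$, the ratio $E_t=\|y_t-\beta^\circ\|/(\sqrt s\lambda_t)$ satisfies $E_0\lesssim1$ and $E_{t+1}\le(\eta/\eta_1)E_t+C$. It is therefore bounded, and
$$\|P_ty_t-\beta^\circ\|^2\lesssim sk\sigma_t^2,\qquad P_t\text{ keeps }O(s)\text{ groups},\qquad D_t\lesssim sm. \tag{14}$$

*The means in (B).* Here $y_0=\gamma$ and $y_{t+1}=(I-\alpha\Sigma)P_ty_t$, so that $\|y_t\|\lesssim\eta^t$. If $P_t$ is correct, the sum of $|G|^{1/2}\sigma_t^2$ over the kept groups is at most $\|y_t\|^2$. Since $|G|\lesssim Mk$, it follows that
$$D_t\sigma_t^2\lesssim\sqrt{Mk},\qquad D_t/n_1\lesssim\sqrt{k/M}=o(1). \tag{15}$$

*The covariances.* For a positive semidefinite matrix $\Gamma$, let $\mathsf v(\Gamma)$ be the average of its $k$ largest eigenvalues. This is a normalized Ky Fan norm. It is monotone and subadditive, and it satisfies
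$$\mathsf v(F\Gamma F^T)\le\|F\|^2\mathsf v(\Gamma),\qquad \mathsf v(\Gamma)\le\|\Gamma\|\le k\mathsf v(\Gamma),\qquad \mathsf v(\Gamma)\le\mathrm{tr}(\Gamma)/k.$$
All eigenvalues after the $k$-th are at most $\mathsf v(\Gamma)$. Hence a principal submatrix $\Gamma'$ of order $D$ satisfies
$$\mathrm{tr}(\Gamma')\le(k+D)\mathsf v(\Gamma),\qquad \mathrm{tr}(\Gamma'^2)\le(k^2+D)\mathsf v(\Gamma)^2. \tag{16}$$

Let $(b^*,m')=(\beta^\circ,m)$ in (A), and $(b^*,m')=(0,\bar m)$ in (B). For a coefficient vector $b$, let $b_j(\cdot)$ be the $j$-th component of the corresponding additive function. Define the matrix $\mathcal B(b)$ by
$$z^T\mathcal B(b)z=\sum_j\int z_j^2b_j^2.$$
Then $\mathrm{tr}\,\mathcal B(b)\lesssim m'\|b\|^2$.

Put $\widehat b=P_t\widehat y_t-b^*$. In (A), the second argument of $\widehat{\mathrm C}$ is
$$\epsilon+(Z-Z^\circ)+(\mathcal S-\beta^{\circ T}\boldsymbol W^\circ)-\widehat b^T\boldsymbol W^\circ.$$
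Its third term has bounded variance and bounded components. In (B), the second argument is $\widehat b^T\boldsymbol W$. In both cases, (7), A1, Lemma 1 and A3(3) give
$$\mathrm{Cov}(\widehat y_{t+1}\mid\widehat y_t)\preceq\frac C{n_1}\{(1+\|\widehat b\|^2)I+\mathcal B(\widehat b)\}.$$

Write $\bar b=P_ty_t-b^*$ and $v_t=\mathsf v(\Gamma_t)$. By (16), $\mathrm E\|\widehat b\|^2\le\|\bar b\|^2+(k+D_t)v_t$. Also $\mathrm E\mathcal B(\widehat b)=\mathcal B(\bar b)+\mathrm E\mathcal B(\widehat b-\bar b)$, where
$$\|\mathrm E\mathcal B(\widehat b-\bar b)\|\le\sup_{j,x}\mathrm{Var}\,\widehat b_j(x)\lesssim m'kv_t.$$
The conditional mean of $\widehat y_{t+1}$ is $(I-\alpha\Sigma)P_t\widehat y_t$ plus a constant vector. The law of total covariance thus yields
$$v_{t+1}\le\eta^2v_t+\frac C{n_1}\Big\{1+\frac{m'}k\|\bar b\|^2+(D_t+m'k)v_t\Big\}. \tag{17}$$

In both recursions, $m'k\lesssim k^4=o(n_1)$ and $D_t=o(n_1)$. The remaining terms are bounded as follows.

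- In (A), $v_0=0$. By (14), $\{1+(m'/k)\|\bar b\|^2\}/n_1\lesssim(1/L+sm/n_1)\sigma_t^2$.
- In (B), $v_0\lesssim M/n_1$ by (5) and (7). Also $\{1+(m'/k)\|\bar b\|^2\}/n_1\lesssim M/n_1=\sigma_t^2/L$.

In either case, (17) gives
$$\frac{v_{t+1}}{\sigma_{t+1}^2}\le\Big\{\frac{\eta^2}{\eta_1^2}+o(1)\Big\}\frac{v_t}{\sigma_t^2}+o(1),$$
with deterministic $o(1)$ terms that do not depend on $t$. Consequently,
$$v_t=o(\sigma_t^2)\quad\text{uniformly in }t,\text{ whenever }P_0,\dots,P_{t-1}\text{ are correct}. \tag{18}$$

*The projections are correct.* Suppose that $P_0,\dots,P_{t-1}$ are correct. The runs used to choose $P_t$ are made on new batches. The statistic $\widehat y_{t,G}^T\widehat y'_{t,G}$ therefore has conditional mean $\|y_{t,G}\|^2$. By (16), (18) and $|G|\ge k^2$, its variance is at most
$$2kv_t\|y_{t,G}\|^2+(k^2+|G|)v_t^2=o\{\lambda_{t,G}^2(\|y_{t,G}\|^2+\lambda_{t,G}^2)\}.$$
If $\|y_{t,G}\|\le\lambda_{t,G}$ or $\|y_{t,G}\|\ge2\lambda_{t,G}$, Chebyshev's inequality shows that one pair falls on the wrong side of $2\lambda_{t,G}^2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-4L}=p^{-4}$.

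There are at most $p^2$ tests in total. Considering the first stage at which a test fails, we see that all projections are correct with probability at least $1-p^{-2}$. We assume this from now on.

*Proof of (1).* Since $\eta_1^T\le1/n$, we have $\sigma_T^2\asymp L^5/n$ in (A). Also $\bar\beta=P_Ty_T$. The first bound follows from (14) and the Cauchy–Schwarz inequality over $O(s)$ groups. The other two follow from
$$\mathrm E\|\widehat\beta-\beta^\circ\|^2\le\|\bar\beta-\beta^\circ\|^2+(k+D_T)v_T,\qquad \|\mathrm{Cov}\,\widehat\beta\|\le kv_T.$$

*Proof of (2).* We have $\bar a=\alpha\sum_{t<T}P_ty_t$, so $\|\bar a\|\lesssim1$. By Minkowski's inequality, (15), (16), (18) and (6),
$$\mathrm E\|\widehat a\|^2\lesssim T^2\sqrt{Mk}=o(M),\qquad \|\mathrm{Cov}\,\widehat a\|\lesssim T^2k\sigma_0^2\lesssim kML^7/n.$$
Finally, $\alpha\Sigma P_ty_t=y_t-y_{t+1}-(I-P_t)y_t$. Summing over $t<T$ gives
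$$\gamma-\Sigma\bar a=y_T+\sum_{t<T}(I-P_t)y_t.$$
On a group $G$, the right-hand side has norm at most $C/n+2T|G|^{1/4}\sigma_0$. This is the required bound. □
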